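# Random Sampling Auctions for Limited Supply: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

Balcan, Devanur, Hartline and Talwar [3] show that a random sampling auction nearly matches the best offer in a given class when the supply and the optimal payoff are large. Their proof rests on a lower bound for filling a knapsack in random order and, for several commodities, on a martingale concentration bound. We give a short proof that needs neither. The bidders who come early in the random order are themselves a random sample, so the Chernoff bound showing that the auction chooses a good offer also shows that it collects the payoff. The proof treats any number of commodities at once, weakens the multi-commodity supply condition, and bounds the realized payoff as well as its expectation.

**Keywords:** Mechanism Design, Random Sampling Auctions, Limited Supply, Random Arrival Times.

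## 1 Introduction

Random sampling lets a seller learn what to charge without letting any bidder influence her own price. In the auction of Goldberg et al. [10], the bidders are split at random into two halves, and each half receives the offer that would have been best for the other. Balcan, Blum, Hartline and Mansour [2] analyze this auction for general preferences and unlimited supply. With limited supply, one can serve each half in random order until the goods run out, as Borgs et al. [5] do for bidders with budgets. The main theorem of Balcan, Devanur, Hartline and Talwar [3] says that this auction is near optimal for general preferences. It is their Theorem 6 for one commodity and their Theorem 8 for several.

The proof in [3] first analyzes an *estimated* payoff, which scales down the payoff of an over-demanded offer proportionally. Most of the work then goes into recovering the actual payoff. A weighted knapsack problem is reduced to an unweighted one, which is analyzed through a size-biased permutation and a fractional knapsack on a circle. The multi-commodity proof, which is only sketched, also needs a martingale bound for sampling without replacement. We know of no later proof of the theorem. Subsequent work on sampling with limited supply, such as [7, 4], studies other models or mechanisms.

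Our proof has two ideas.

- **Early bidders form a sample.** Generate the order by independent uniform arrival times. Each bidder then lands in a given half by time $t$ with probability $t/2$, independently of the others. For each offer, fix a time just before its supply is expected to run out. By the Chernoff bound, everyone who has arrived by then is served, and these bidders provide almost all of the estimated payoff. We never analyze the moment at which the supply actually runs out.
- **The benchmark is bounded by swapping two bidders.** A swap changes the demand of any prefix by at most one bidder's demand. Hence no bidder is served much more often than proportional rationing would allow.

The second point also fills a gap. The last step in the proof of Theorem 6 of [3] needs an *upper* bound on the expected knapsack payoff, whereas the result cited there, their Theorem 4, is a lower bound.

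The individual tools are standard. Uniform arrival times go back at least to Bruss [6], and Feldman et al. [9] use them to simplify the analysis of secretary problems. Concentration with a union bound over prices, and leaving slack in the supply to avoid overflow, are familiar from online allocation [8, 1]. The union bound over offers and tally functions comes from [2, 3], and swapping is a common device for random permutations. Our contribution is to combine these so that the knapsack lower bound becomes unnecessary. We use no lemma from [2] or [3].

Section 2 gives the definitions and Section 3 the proof. Section 4 recovers the two statements of [3], and Section 5 concludes.

## 2 Preliminaries

We use the model of [3]. There is a finite set $S$ of bidders, a finite class $\mathcal G$ of offers, and $m\ge1$ commodities with positive supplies $\mathbf C=(C_1,\dots,C_m)$. Under offer $g$, bidder $i$ demands $x_j(i,g)\in[0,x_{j,\max}]$ units of commodity $j$. If served, she contributes a payoff $p(i,g)\in[0,p_{\max}]$, which may be profit or welfare. We call $p,x_1,\dots,x_m$ the *tally functions*. For a tally function $f$ and $A\subseteq S$, write $f(A,g)=\sum_{i\in A}f(i,g)$.

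**Definition 1** *Order $A$ by a uniformly random permutation $\pi$, and serve the longest prefix whose demand under $g$ is within the supply $\mathbf C$ for every commodity. The total payoff of this prefix is the* actual payoff *$P(A,g,\mathbf C)$. The* estimated payoff *is*

$$\tilde P(A,g,\mathbf C)=\frac{p(A,g)}{\max\{1,\;x_1(A,g)/C_1,\;\dots,\;x_m(A,g)/C_m\}}.$$

In [3] both quantities are written, equivalently, as minima over the commodities. The corresponding benchmarks are

$$\mathrm{OPT}=\max_{g\in\mathcal G}\mathbf E_\pi[P(S,g,\mathbf C)]\qquad\text{and}\qquad\widetilde{\mathrm{OPT}}=\max_{g\in\mathcal G}\tilde P(S,g,\mathbf C).$$

**Definition 2 (RSLS)** *The random sampling limited supply auction proceeds as follows.*

1. *Place each bidder in $S_1$ or $S_2$ by an independent fair coin.*
2. *For $k=1,2$, choose $g_k\in\mathcal G$ maximizing $\tilde P(S_k,g,\mathbf C/2)$.*
3. *Serve $S_2$ under $g_1$ and $S_1$ under $g_2$, each in random order with supply $\mathbf C/2$.*

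*Its actual payoff is $P(\mathrm{RSLS})=P(S_2,g_1,\mathbf C/2)+P(S_1,g_2,\mathbf C/2)$. Its* expected actual payoff *$\mathbf E_\pi[P(\mathrm{RSLS})]$ is the average over the orders, with the partition held fixed.*

**Definition 3** *For $K>0$, an instance is* $K$-large *if $\widetilde{\mathrm{OPT}}\ge Kp_{\max}$ and $C_j\ge Kx_{j,\max}$ for all $j$.*

The only outside result we need is the Chernoff bound, in the following form.

**Lemma 1** *Let $X$ be a sum of independent random variables with values in $[0,h]$. For any $\mu\ge\mathbf E[X]$ and $0<\eta\le1$,*

$$\mathbf{Pr}\big[\,|X-\mathbf E[X]|>\eta\mu\,\big]\le2e^{-\eta^2\mu/(3h)}.$$

This is Bernstein's inequality, $\mathbf{Pr}[|X-\mathbf E X|>y]\le2\exp\big(-y^2/(2\,\mathrm{Var}X+2hy/3)\big)$, with $y=\eta\mu$ and $\mathrm{Var}X\le h\mu$.

## 3 The General Case

In Section 3.1 we show that the actual payoff is unlikely to fall much below $\widetilde{\mathrm{OPT}}$. In Section 3.2 we show that $\mathrm{OPT}$ is not much above it. Section 3.3 combines the two bounds.

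Fix a $K$-large instance. If $\widetilde{\mathrm{OPT}}=0$, all payoffs vanish and there is nothing to prove. Otherwise, choose units so that $\widetilde{\mathrm{OPT}}=C_1=\dots=C_m=1$. Define the *load* and the *value* of an offer by

$$L_g=\max\{1,x_1(S,g),\dots,x_m(S,g)\},\qquad v_g=\tilde P(S,g,\mathbf C)=p(S,g)/L_g.$$

Then $v_g\le1$ for all $g$, with equality for some offer $g^*$. Every tally function $f$, including the payoff, therefore satisfies

$$0\le f(i,g)\le1/K\qquad\text{and}\qquad f(S,g)\le L_g.\tag{1}$$

Put $N=8(m+1)|\mathcal G|$.

### 3.1 Analyzing the Actual Payoff

**Theorem 1** *In a $K$-large instance, for every $s>0$,*

$$\mathbf{Pr}\big[P(\mathrm{RSLS})<(1-s)\widetilde{\mathrm{OPT}}\big]\le Ne^{-s^2K/343}.$$

**Proof:** Payoffs are nonnegative, so we may assume $s<1$. Let $\eta=s/7$. Give the bidders independent uniform arrival times in $[0,1]$, independent of the partition, and serve each half in order of arrival. This produces the required random orders. Let $S_k(t)$ be the set of bidders in $S_k$ who arrive by time $t$. It contains each bidder independently with probability $t/2$.

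For each offer define the deterministic cutoff $t_g=1/((1+\eta)L_g)$. Consider the inequalities

$$\big|\,2f(S_k(t),g)-t\,f(S,g)\,\big|\le\eta\,tL_g\tag{2}$$

for all offers $g$, all tally functions $f$, both halves $k$, and both times $t\in\{1,t_g\}$. There are $N/2$ of them. By (1), Lemma 1 applies to $X=f(S_k(t),g)$ with $h=1/K$ and $\mu=tL_g/2\ge7/16$. So each inequality fails with probability at most $2e^{-\eta^2K/7}=2e^{-s^2K/343}$. It remains to show that $P(\mathrm{RSLS})\ge1-s$ when they all hold.

*At time $1$, the estimates are accurate.* By definition,

$$2\tilde P(S_k,g,\mathbf C/2)=\frac{2p(S_k,g)}{\max\{1,2x_1(S_k,g),\dots,2x_m(S_k,g)\}}.$$

By (2), the numerator is within $\eta L_g$ of $v_gL_g$, and the denominator is within $\eta L_g$ of $L_g$. Since $v_g\le1$ and $\eta<1/7$,

$$v_g-2\eta\le\frac{v_g-\eta}{1+\eta}\le2\tilde P(S_k,g,\mathbf C/2)\le\frac{v_g+\eta}{1-\eta}\le v_g+3\eta.\tag{3}$$

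*By time $t_g$, the payoff has been collected.* By (1) and (2), every commodity $j$ satisfies $2x_j(S_k(t_g),g)\le(1+\eta)t_gL_g=1$. Thus the prefix $S_k(t_g)$ fits in the supply $\mathbf C/2$ and is served in full. Applying (2) to its payoff gives

$$2P(S_k,g,\mathbf C/2)\ge2p(S_k(t_g),g)\ge t_gL_g(v_g-\eta)=\frac{v_g-\eta}{1+\eta}\ge v_g-2\eta.\tag{4}$$

Inequalities (3) and (4) hold for every offer, so they hold for the chosen ones. By the optimality of $g_1$ on $S_1$,

$$\begin{aligned}2P(S_2,g_1,\mathbf C/2)&\ge v_{g_1}-2\eta\ge2\tilde P(S_1,g_1,\mathbf C/2)-5\eta\\&\ge2\tilde P(S_1,g^*,\mathbf C/2)-5\eta\ge1-7\eta.\end{aligned}\tag{5}$$

The same holds with the halves exchanged. Averaging the two bounds gives $P(\mathrm{RSLS})\ge1-s$. □

### 3.2 Bounding the Benchmark

**Lemma 2** *In a $K$-large instance, $\mathrm{OPT}\le(1+1/K)\,\widetilde{\mathrm{OPT}}$.*

**Proof:** Offer $g$ to all of $S$ in random order. It suffices to show that each bidder $i$ is served with probability at most $(1+1/K)/L_g$, since the expected payoff is then at most $(1+1/K)v_g$.

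This is trivial if $L_g=1$. Otherwise, choose a commodity $j$ with $x_j(S,g)=L_g$. Let $Y_\ell$ be the total demand for $j$ in the prefix ending with bidder $\ell$. If $i$ is served, then $Y_i\le1$.

Swapping the positions of $i$ and $\ell$ is a bijection on orders, and it raises the demand of any prefix by at most $1/K$. Hence $\mathbf{Pr}[Y_i\le1]\le\mathbf{Pr}[Y_\ell\le1+1/K]$ for every $\ell$. Multiplying by $x_j(\ell,g)$ and summing over $\ell$ gives

$$L_g\,\mathbf{Pr}[Y_i\le1]\le\mathbf E\Big[\sum_{\ell:\,Y_\ell\le1+1/K}x_j(\ell,g)\Big]\le1+1/K.$$

The last step holds because the bidders in the sum form a prefix with demand at most $1+1/K$. □

### 3.3 Analyzing the Expected Actual Payoff

We can now prove the main theorem. Part (b) is the conclusion stated in [3], and part (a) is an additional guarantee.

**Theorem 2** *Let $\epsilon,\delta\in(0,1)$, and suppose that the instance is $K$-large for*

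$$K=\frac{610}{\epsilon^2}\ln\frac{8(m+1)|\mathcal G|}{\delta}.$$

*(a) With probability at least $1-\delta$ over the partition and the orders, $P(\mathrm{RSLS})\ge(1-\epsilon)\,\mathrm{OPT}$.*

*(b) With probability at least $1-\delta$ over the partition, $\mathbf E_\pi[P(\mathrm{RSLS})]\ge(1-\epsilon)\,\mathrm{OPT}$.*

**Proof:** Let $Z=1-P(\mathrm{RSLS})/\widetilde{\mathrm{OPT}}$ be the relative loss. Since $1/K\le\epsilon/16$, Lemma 2 gives $\widetilde{\mathrm{OPT}}\ge(1-\epsilon/16)\,\mathrm{OPT}$. So it suffices to bound $Z$ in part (a), and $\mathbf E_\pi[Z]$ in part (b), by $15\epsilon/16$.

Let $a=3\epsilon/4$. Then $a^2K/343\ge\ln(N/\delta)\ge2$. For every $u\ge1$, Theorem 1 gives

$$\mathbf{Pr}[Z>ua]\le N(\delta/N)^{u^2}\le\delta e^{-2(u^2-1)}\le\delta e^{-4(u-1)}.$$

Taking $u=1$ proves (a). Integrating gives

$$\mathbf E[(Z-a)_+]=a\int_1^\infty\mathbf{Pr}[Z>ua]\,du\le\delta a/4.$$

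By Markov's inequality, $\mathbf E_\pi[(Z-a)_+]\le a/4$ with probability at least $1-\delta$ over the partition. In that event $\mathbf E_\pi[Z]\le5a/4=15\epsilon/16$, which proves (b). □

## 4 Single and Multiple Commodities

The hypotheses of Theorems 6 and 8 of [3] contain unspecified absolute constants. Since $2(m+1)|\mathcal G|/\delta\ge4$, the logarithm in Theorem 2 is at most $2\ln(2(m+1)|\mathcal G|/\delta)$. This gives the following.

**Corollary 3** *With probability at least $1-\delta$, the expected actual payoff of RSLS is at least $(1-\epsilon)\,\mathrm{OPT}$, provided that for all $j$,*

$$\min\left\{\frac{\widetilde{\mathrm{OPT}}}{p_{\max}},\ \frac{C_j}{x_{j,\max}}\right\}\ge\frac{1220}{\epsilon^2}\ln\frac{2(m+1)|\mathcal G|}{\delta}.$$

For $m=1$ this is Theorem 6 of [3]. Their Theorem 8 has $C_j/x_{j,\max}^2$ in place of $C_j/x_{j,\max}$. Bundles there are multisets, so demands are integers and $x_{j,\max}^2\ge x_{j,\max}$. Corollary 3 therefore implies Theorem 8, and lowers its supply requirement by a factor of order $x_{j,\max}$.

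Corollary 3 also allows fractional demands, for which the squared condition would not suffice (see Appendix A).

## 5 Conclusions and Discussion

The partition and the random order in RSLS can be treated as one sampling experiment. Checking that sample at two fixed times per offer shows both that the chosen offer is good and that its payoff is collected. The number of commodities affects only the size of the union bound.

**Computational Issues.** The optimality of $g_k$ is used once, in (5). If $g_k$ maximizes the estimated payoff only to within a factor $\beta\ge1$, that chain ends with $(1-2\eta)/\beta-5\eta\ge1/\beta-7\eta$. Theorem 1 then holds with $1/\beta-s$ in place of $1-s$. This gives a form of the extension to approximation algorithms that [3] mentions without proof.

## A Two Examples

Both examples have one commodity and one offer.

**Lemma 2 is tight.** Take one bidder with payoff $1$ and demand $0$, and $n-1$ bidders with payoff $0$ and demand $1$. Let the supply be an integer $C$ with $1\le C<n-1$. The first bidder is served exactly when she is among the first $C+1$, so $\mathrm{OPT}=(C+1)/n$, while $\widetilde{\mathrm{OPT}}=C/(n-1)$. The ratio tends to $1+1/C$ as $n\to\infty$. Replacing the first bidder by many copies multiplies both benchmarks by the same factor and makes the instance $C$-large.

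**The squared condition fails for fractional demands.** Take one bidder with demand $C$ and payoff $0$, and $n$ bidders with demand $0$ and payoff $1$. Both benchmarks equal $n$. The first bidder never fits in the supply $C/2$, so on average she blocks half of the others on her side. With probability at least $1/2$ her side contains at least $n/2$ others, and the expected actual payoff is then at most $3n/4$. Yet $\widetilde{\mathrm{OPT}}/p_{\max}=n$ and $C/x_{\max}^2=1/C$ can both be arbitrarily large.

## B The Estimated Payoff

Our proof bypasses Theorem 3 of [3], which concerns the auction's estimated payoff and has explicit constants. For completeness we recover it, for any $m$ and with no loss in those constants.

**Theorem 4** *If the instance is $K$-large for $K=\frac{50}{\epsilon^2}\ln\frac{2(m+1)|\mathcal G|}{\delta}$, where $\epsilon,\delta\in(0,1)$, then with probability at least $1-\delta$,*

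$$\tilde P(S_2,g_1,\mathbf C/2)+\tilde P(S_1,g_2,\mathbf C/2)\ge(1-\epsilon)\widetilde{\mathrm{OPT}}.$$

**Proof:** Normalize as in Section 3, and let $\eta=\epsilon/5$. Hoeffding's inequality for independent uniform signs states that $\mathbf{Pr}[|\sum_i\pm c_i|>y]\le2\exp(-y^2/(2\sum_ic_i^2))$. By (1), $\sum_if(i,g)^2\le L_g/K$. So $|f(S_1,g)-f(S_2,g)|>\eta L_g$ has probability at most $2e^{-\eta^2K/2}$. With probability at least $1-\delta$, therefore, (2) holds at $t=1$ for all $f$, $g$ and $k$.

Write $e_k(g)=2\tilde P(S_k,g,\mathbf C/2)$. After cancelling $L_g$, the fractions $e_1(g)$ and $e_2(g)$ have denominators in $[1-\eta,1+\eta]$. Their numerators sum to $2v_g$ and differ by at most $2\eta$. Hence

$$e_1(g_1)+e_2(g_2)\ge e_1(g^*)+e_2(g^*)\ge\frac2{1+\eta},\qquad e_{3-k}(g)\ge\frac{(1-\eta)e_k(g)-2\eta}{1+\eta}.$$

Combining these,

$$\frac{e_2(g_1)+e_1(g_2)}2\ge\frac1{1+\eta}\left(\frac{1-\eta}{1+\eta}-2\eta\right)\ge\frac{1-4\eta}{1+\eta}\ge1-5\eta.\qquad\square$$
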